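# TOTAL POSITIVITY AND GLOBAL CONVERGENCE OF DIRECT MINIMIZATION FOR TRIDIAGONAL NONLINEAR EIGENVALUE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear eigenvalue problems of Kohn–Sham type in which an irreducible symmetric tridiagonal matrix of order $n$ is perturbed by a diagonal potential depending on the density of its $k$ lowest eigenvectors. The total energy can have at least $2^{n-k}$ local minimizers on the Grassmann manifold, even when the interaction is convex in the density. We show that the imaginary-time iteration, started from a totally positive subspace, avoids every stationary point that does not solve the eigenvalue problem. This holds for smooth interactions of any strength, with a step size determined by the interaction alone. If the interaction is also convex, the iterates converge to the unique global minimizer. We then prove an $O(1/j)$ energy bound independent of the spectral gap, and a linear rate, valid from the first step, governed by the gap at the solution. For convex $C^3$ interactions, a Riemannian Newton algorithm safeguarded by this iteration keeps the energy bound and converges quadratically. The analysis is in exact arithmetic and rests on the relative entropy of squared Plücker coordinates.

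**Keywords.** Nonlinear eigenvalue problem, Grassmann manifold, total positivity, relative entropy, Riemannian Newton algorithm

**AMS subject classifications.** 15A18, 15B48, 65F15, 49M15, 47J10

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric, let $F\in C^1(\mathbb R^n)$, and let $1\le k<n$. Our subject is the problem

$$\min_{X\in\mathbb R^{n\times k}} E(X):=\frac12\operatorname{tr}(X^TAX)+\frac12F(\rho(X))\quad\text{s.t.}\quad X^TX=I_k,\tag{1.1}$$

where the density $\rho(X):=\operatorname{diag}(XX^T)$ is the vector of diagonal entries of $XX^T$. Writing $\operatorname{Diag}(w)$ for the diagonal matrix with diagonal $w$, put
$$H(X):=A+\operatorname{Diag}\big(\nabla F(\rho(X))\big).$$
The associated nonlinear eigenvalue problem (NEP) is

$$H(X)X=X\Lambda,\qquad X^TX=I_k,\tag{1.2}$$

where the eigenvalues of $\Lambda$ must be the $k$ *smallest* eigenvalues of $H(X)$. A stationary point of (1.1) satisfies the same equations, but with an arbitrary selection of $k$ eigenvalues. The standard model, used by Yang, Gao, and Meza [21] and in all the experiments of Zhao, Bai, and Jin [22], is

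$$A=L:=\operatorname{tridiag}(-1,2,-1),\qquad F(\rho)=\frac\alpha2\rho^TL^{-1}\rho,\qquad\alpha>0.\tag{1.3}$$

The self-consistent field (SCF) iteration selects the right eigenvalues by construction, but it need not converge. Its global convergence theorems require a spectral gap that dominates the nonlinearity [6, 21]; sharp local rates are given in [3]. Damped potential mixing [16] and optimal damping [8] can exploit the convexity of $F$, but they do so by iterating on potentials or on mixed states.

Direct minimization stays on the Grassmann manifold, where the energy is not convex. In [22], a Riemannian Newton algorithm is shown to have stationary accumulation points and to converge quadratically if the Hessian at the limit is positive definite. The sufficient condition given there assumes that the limit is a global minimizer with a spectral gap. Later analyses likewise give convergence to stationary points or local rates [2, 7, 9, 23]. In [16], local minimizers are shown to solve (1.2) under a large-gap condition, which for (1.3) asks for a gap of order $\alpha\|L^{-1}\|_2\asymp\alpha n^2$. For $k=1$, Henning and Peterseim [14] use pointwise positivity to prove convergence to the Gross–Pitaevskii ground state. That argument does not apply directly to several orthogonal vectors.

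In this paper, we show that direct minimization solves (1.2) for every $k$ and every interaction strength when $A$ is irreducible and tridiagonal. Positivity of a vector is replaced by positivity of all $k\times k$ minors of $X$. The basic iteration is the classical imaginary-time step (see, e.g., [10])

$$X^{j+1}=\operatorname{orth}\big(e^{-\tau H(X^j)}X^j\big),\tag{1.4}$$

where $\operatorname{orth}$ returns an orthonormal basis of the column space.

Our main result, Theorem 4.6, has the following special case. Let $A$ be tridiagonal with negative subdiagonal entries, and let $F$ be convex with $\beta$-Lipschitz gradient. Take $\tau=1/(4\beta)$, and let $X^0$ span the polynomials of degree less than $k$ on $\{1,\dots,n\}$. Then (1.2) has a unique solution subspace $X_*$, it is the global minimizer of (1.1), and its gap $\gamma=\lambda_{k+1}(H(X_*))-\lambda_k(H(X_*))$ is positive. Moreover, for all $j\ge1$,

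$$E(X^j)-E(X_*)\le\frac{\beta k^2\log n}{j},\qquad
\|\tan\Theta(X^j,X_*)\|_F^2\le n^{k^2}\Big(1+\frac{\gamma}{8\beta+\gamma}\Big)^{-j},\tag{1.5}$$

where $\Theta$ denotes the principal angles. No relation between $\beta$ and $\gamma$ is assumed, and the first bound does not involve $A$ at all. To our knowledge, no such guarantee was known for an iteration on the Grassmann manifold with general $k$ and arbitrary interaction strength.

For nonconvex $F$ with Lipschitz gradient, every accumulation point still solves (1.2), and we bound the residual without using a gap. The proofs also cover periodic chains with odd $k$, and $k=1$ on any connected graph. They do not cover general $k$ on higher-dimensional grids, where (1.2) may have no solution (Proposition 5.3).

The linear theory that we use is known. The positivity properties of tridiagonal matrices and their exponentials go back to [13, 15, 19], and the resulting nondegeneracy of fermionic ground states is used in density functional theory in [17]. The nonnegative Grassmannian is studied in [18], and flows on it generated by a fixed matrix in [5, 12]. The identity behind Lemma 3.2 is a discrete Picone identity, familiar from [11], and the telescoping of entropies comes from mirror descent [4]. Our contribution is to show that the relative entropy of squared minors is a Lyapunov function for the nonlinear problem, and to derive rates from it.

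Section 2 fixes the assumptions and recalls compound matrices. Section 3 introduces the entropy and the algorithm, and section 4 contains the convergence theorems. Section 5 examines what happens without positivity. Examples are given in section 6 and conclusions in section 7.

## 2. Preliminaries

Let $\mathcal Q$ be the Grassmann manifold of $k$-dimensional subspaces of $\mathbb R^n$. We identify a matrix $X$ with orthonormal columns with its column space and write $P_X=XX^T$. If $\theta_1,\dots,\theta_k$ are the principal angles between $X$ and $Y$, set
$$d(X,Y)^2:=\sum_i\sin^2\theta_i=\tfrac12\|P_X-P_Y\|_F^2 .$$
This defines a metric $d$. The nuclear norm of $P_X-P_Y$ equals $2\sum_i\sin\theta_i$, so it is at most $2\sqrt k\,d(X,Y)$.

Define
$$B(Y,X):=F(\rho(Y))-F(\rho(X))-\nabla F(\rho(X))^T(\rho(Y)-\rho(X)).$$
Then $B\ge0$ if $F$ is convex, and in all cases

$$2E(Y)-2E(X)=\operatorname{tr}\big(H(X)(P_Y-P_X)\big)+B(Y,X).\tag{2.1}$$

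**Assumption 2.1.** *There is $\beta>0$ such that $B(Y,X)\le\beta\,d(X,Y)^2$ for all $X,Y\in\mathcal Q$.*

This holds if $\nabla F$ is $\beta$-Lipschitz on $[0,1]^n$. For $F(\rho)=\frac12\rho^TG\rho$ it also holds with

$$\beta=2k\max_{i,l}|G_{il}|,\tag{2.2}$$

because $\|\rho(Y)-\rho(X)\|_1\le2\sqrt k\,d(X,Y)$. Adding a concave $C^1$ function to $F$ preserves the assumption with the same $\beta$.

For a $k$-element set $S\subset\{1,\dots,n\}$, let $\psi(X)_S$ be the minor of $X$ with rows $S$. The Plücker vector $\psi(X)=x_1\wedge\dots\wedge x_k$ determines the column space of $X$. For orthonormal $X$ and $Y$, the Cauchy–Binet formula gives

$$\|\psi(X)\|=1,\qquad|\langle\psi(X),\psi(Y)\rangle|=|\det X^TY|=\prod_i\cos\theta_i.\tag{2.3}$$

The additive compound $\widehat M$ of a symmetric matrix $M$ is defined by
$$\widehat M(x_1\wedge\dots\wedge x_k)=\sum_i x_1\wedge\dots\wedge Mx_i\wedge\dots\wedge x_k .$$
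It is symmetric and linear in $M$. Its eigenvalues are the sums of $k$ eigenvalues of $M$ with distinct indices. For orthonormal $X$,

$$\psi(e^MX)=e^{\widehat M}\psi(X),\qquad\langle\psi(X),\widehat M\psi(X)\rangle=\operatorname{tr}(MP_X).\tag{2.4}$$

An off-diagonal entry $\widehat M_{ST}$ vanishes unless $T$ is obtained from $S$ by replacing one index $i$ with an index $l$. In that case it equals $(-1)^pM_{il}$, where $p$ counts the elements of $S\cap T$ between $i$ and $l$. In particular, the compound of a diagonal matrix is diagonal.

**Assumption 2.2.** *The matrix $\widehat A$ is irreducible, and $a_{ST}:=-\widehat A_{ST}\ge0$ for $S\ne T$.*

By the formula for the entries, this holds in each of the following cases:

- (a) $A$ is tridiagonal with negative subdiagonal entries, and $k$ is arbitrary.
- (b) $A$ is as in (a), except for negative corner entries $A_{1n}=A_{n1}$, and $k$ is odd.
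- (c) $A$ is irreducible with nonpositive off-diagonal entries, and $k=1$.

Any irreducible symmetric tridiagonal matrix is brought to form (a) by a diagonal similarity with entries $\pm1$, which does not change densities. **Assumptions 2.1 and 2.2 are in force throughout sections 3 and 4.**

## 3. A Positivity-Preserving Algorithm

### 3.1. The positive part of the Grassmann manifold

Let $\mathcal Q_+$ be the compact set of subspaces for which one of the vectors $\pm\psi(X)$ is entrywise nonnegative. We always choose that sign. Let $\mathcal Q_{++}\subset\mathcal Q_+$ be the set of *totally positive* subspaces, for which all entries are positive.

**LEMMA 3.1.** *Let $H=A+\operatorname{Diag}(w)$ with $w\in\mathbb R^n$. Then $e^{-t\widehat H}$ is entrywise positive for $t>0$, and $\lambda_k(H)<\lambda_{k+1}(H)$. The eigenspace of the $k$ smallest eigenvalues lies in $\mathcal Q_{++}$, and it is the only $H$-invariant subspace in $\mathcal Q_+$.*

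*Proof.* The off-diagonal entries of $\widehat H$ are $-a_{ST}$. Thus $cI-\widehat H$ is nonnegative and irreducible for large $c$, and its exponential is positive. By the Perron–Frobenius theorem, the smallest eigenvalue of $\widehat H$ is simple and has a positive eigenvector. The two smallest eigenvalues of $\widehat H$ differ by $\lambda_{k+1}(H)-\lambda_k(H)$, so this gap is positive, and the positive eigenvector is the Plücker vector of the lowest eigenspace.

If $X\in\mathcal Q_+$ is invariant, then $\psi(X)$ is a nonnegative eigenvector of $\widehat H$. It cannot be orthogonal to the positive eigenvector, so it coincides with it. □

Hence the stationary points of $E$ in $\mathcal Q_+$ are exactly the solutions of (1.2). Also, one SCF step from any point lands in $\mathcal Q_{++}$. The starting points used in [22] are of this kind.

### 3.2. Relative entropy

For $X,Y\in\mathcal Q_{++}$, define
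$$K(Y,X):=\sum_S\psi(Y)_S^2\log\frac{\psi(Y)_S^2}{\psi(X)_S^2}.$$
Jensen's inequality gives $K(Y,X)\ge-2\log\langle\psi(Y),\psi(X)\rangle\ge0$. By (2.3),

$$\|\tan\Theta(X,Y)\|_F^2\le\prod_i(1+\tan^2\theta_i)-1\le e^{K(Y,X)}-1.\tag{3.1}$$

In the other direction, $K(Y,X)\le-\log\min_S\psi(X)_S^2$. Let $X_V$ be the column space of the $n\times k$ Vandermonde matrix $[i^{\,l-1}]$. The maximal minors of this matrix lie between $1$ and $n^{k(k-1)/2}$, and there are at most $n^k$ of them. Therefore

$$X_V\in\mathcal Q_{++},\qquad K(Y,X_V)\le k^2\log n\quad\text{for all }Y\in\mathcal Q_{++}.\tag{3.2}$$

We next differentiate $K$ along imaginary time. Sums over $\{S,T\}$ run over unordered pairs of distinct sets.

**LEMMA 3.2.** *Let $Y\in\mathcal Q_{++}$ and $H=A+\operatorname{Diag}(w)$. Let $X(t)$ be a curve in $\mathcal Q_{++}$ whose Plücker vector satisfies, at a given time,*

$$\dot\psi=-\widehat H\psi+\langle\psi,\widehat H\psi\rangle\psi.\tag{3.3}$$

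*Put $\varphi=\psi(Y)$, $u_S=\psi_S/\varphi_S$, and $\mathcal E_Y(v):=\sum_{\{S,T\}}a_{ST}\varphi_S\varphi_T(v_S-v_T)^2$. Then, at that time,*

$$\frac d{dt}K(Y,X(t))\le-2\operatorname{tr}\big(H(P_{X(t)}-P_Y)\big)-2\mathcal E_Y(\log u).\tag{3.4}$$

*Proof.* By (3.3) and (2.4),
$$\frac d{dt}K(Y,X(t))=2\sum_S\varphi_S^2\frac{(\widehat H\psi)_S}{\psi_S}-2\operatorname{tr}(HP_{X(t)}).$$
Collecting the two terms that belong to each pair, we obtain
$$\sum_S\varphi_S^2\frac{(\widehat H\psi)_S}{\psi_S}=\langle\varphi,\widehat H\varphi\rangle-\sum_{\{S,T\}}a_{ST}\varphi_S\varphi_T\Big(\frac{u_S}{u_T}+\frac{u_T}{u_S}-2\Big).$$
Now use $\langle\varphi,\widehat H\varphi\rangle=\operatorname{tr}(HP_Y)$ and $e^z+e^{-z}-2\ge z^2$. □

The following lemma contains the estimates for one step of (1.4). They do not involve the norm of $H$.

**LEMMA 3.3.** *Let $H=A+\operatorname{Diag}(w)$, $X\in\mathcal Q_{++}$, and $\tau>0$. Define*
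$$X(t)=\operatorname{orth}(e^{-tH}X),\qquad\mu(t)=\operatorname{tr}(HP_{X(t)}),\qquad D=2\int_0^\tau(\mu(t)-\mu(\tau))\,dt.$$
*Then $X(t)\in\mathcal Q_{++}$ for $t\ge0$, and*

$$d(X,X(\tau))^2\le\tau(\mu(0)-\mu(\tau)),\qquad d(X,X(t))^2\le D\quad(0\le t\le\tau).\tag{3.5}$$

*Moreover, for every $Y\in\mathcal Q_{++}$,*

$$K(Y,X)-K(Y,X(\tau))\ge2\tau\operatorname{tr}\big(H(P_{X(\tau)}-P_Y)\big)+D.\tag{3.6}$$

*Proof.* By (2.4), the Plücker vector $\psi(t)$ of $X(t)$ is the normalization of $e^{-t\widehat H}\psi(0)$. It is positive by Lemma 3.1, and it satisfies (3.3). In particular, $\mu'=-2\|\widehat H\psi-\mu\psi\|^2\le0$.

Let $g(s)=\log\langle\psi(0),e^{-2s\widehat H}\psi(0)\rangle$. Then $g(0)=0$, $g'=-2\mu$, and
$$\langle\psi(0),\psi(t)\rangle=\exp\big(g(t/2)-g(t)/2\big).$$
Since $\sin^2\theta\le-\log\cos^2\theta$, formula (2.3) gives
$$d(X,X(t))^2\le g(t)-2g(t/2)=2\int_0^{t/2}\big(\mu(s)-\mu(s+t/2)\big)\,ds.$$
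Both bounds in (3.5) follow because $\mu$ is nonincreasing.

Finally, integrate (3.4) over $[0,\tau]$, discard the nonpositive last term, and use $2\int_0^\tau\mu\,dt=2\tau\mu(\tau)+D$. This gives (3.6). □

### 3.3. A safeguarded Riemannian Newton algorithm

For $F\in C^2$ and $X^TZ=0$, the computation in [22, section 3.2] (see also [1]) gives
$$\operatorname{grad}E(X)=(I_n-P_X)H(X)X,$$
$$\operatorname{Hess}E(X)[Z]=(I_n-P_X)\Big(H(X)Z-ZX^TH(X)X+2\operatorname{Diag}\big(\nabla^2F(\rho(X))\operatorname{diag}(XZ^T)\big)X\Big).$$
Nothing forces a Newton step to remain in $\mathcal Q_+$. We therefore keep two sequences, and use the positive one to control the energy of the other.

**ALGORITHM 3.4.** (A Riemannian Newton algorithm with a positive safeguard)

**Step 0.** Choose $X^0\in\mathcal Q_{++}$, $\tau>0$, and $\eta\in(0,1)$. Set $Y^0:=X^0$ and $j:=0$.

**Step 1.** Compute $X^{j+1}$ from $X^j$ by (1.4).

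**Step 2.** Let $g^j=\operatorname{grad}E(Y^j)$. Run conjugate gradients, starting from zero, on $\operatorname{Hess}E(Y^j)[Z]=-g^j$ until an iterate $Z^j$ satisfies

$$\|\operatorname{Hess}E(Y^j)[Z^j]+g^j\|_F\le\min\{\eta,\|g^j\|_F\}\,\|g^j\|_F.\tag{3.7}$$

If a direction of nonpositive curvature is met first, set $Z^j:=0$.

**Step 3.** Let $Y^{j+1}$ be whichever of $X^{j+1}$ and $\operatorname{orth}(Y^j+Z^j)$ has the smaller energy. Increase $j$ by one and return to Step 1.

The sequence $\{X^j\}$ does not depend on Steps 2 and 3, and it is defined for $F\in C^1$.

## 4. Convergence Analysis

Throughout this section, $X^0\in\mathcal Q_{++}$ and $\{X^j\}$ is generated by (1.4).

### 4.1. Global convergence

No convexity is needed in this subsection.

**THEOREM 4.1.** *If $\beta\tau<1$, then*

$$2E(X^j)-2E(X^{j+1})\ge(\tau^{-1}-\beta)\,d(X^j,X^{j+1})^2,\tag{4.1}$$

*and every accumulation point of $\{X^j\}$ solves (1.2). In particular, (1.2) has a solution.*

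*Proof.* Apply Lemma 3.3 with $X=X^j$ and $H=H(X^j)$. By (2.1), the left side of (4.1) equals $\mu(0)-\mu(\tau)-B(X^{j+1},X^j)$. Thus (4.1) follows from (3.5) and Assumption 2.1.

Since $E$ is bounded, $d(X^j,X^{j+1})\to0$. The map in (1.4) is continuous on the compact space $\mathcal Q$, so accumulation points exist and each of them is a fixed point. Such a point $X_*$ is invariant under $e^{-\tau H(X_*)}$, and hence under $H(X_*)$. It lies in the closed set $\mathcal Q_+$, so it solves (1.2) by Lemma 3.1. □

Put $\omega:=\max_{X\in\mathcal Q}\|H(X)\|_2$.

*Remark 4.2.* In case (a), the accumulation points of the plain projected gradient iteration $X^+=\operatorname{orth}(GX)$, with $G=I_n-\tau H(X)$, also solve (1.2), provided that $\tau(\omega+\beta)<1$ and $X^0\in\mathcal Q_+$. Indeed, $G$ is tridiagonal, positive definite, and entrywise nonnegative, so all its minors are nonnegative [13]. By the Cauchy–Binet formula, it preserves $\mathcal Q_+$. Choose $X^+$ as the polar factor of $GX$. Then $\operatorname{tr}((X^+-X)^TGX)\ge0$, and so
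$$\tau\operatorname{tr}\big(H(X)(P_X-P_{X^+})\big)\ge\operatorname{tr}\big((X^+-X)^TG(X^+-X)\big)\ge(1-\tau\omega)\,d(X,X^+)^2.$$
This gives (4.1) with $\tau^{-1}-\omega-\beta$ in place of $\tau^{-1}-\beta$, and the rest of the proof is unchanged.

To quantify Theorem 4.1, we use the residual
$$r(X):=\operatorname{tr}(X^TH(X)X)-\sum_{i=1}^k\lambda_i(H(X))\ge0.$$
Unlike the gradient, it vanishes only at solutions of (1.2). Let $a$ be the smallest positive $a_{ST}$, and let $q$ be the diameter of the graph of $\widehat A$. In cases (a)–(c), $q\le k(n-k)$.

**THEOREM 4.3.** *Suppose that $\beta\tau\le1/2$ and $\|H(X)-H(Y)\|_2\le\ell\,d(X,Y)$ on $\mathcal Q$. Put*
$$\delta_0=E(X^0)-\min_{\mathcal Q}E,\qquad M=4\tau k\omega+2q\log\frac q{\min\{1,\tau a\}}.$$
*Then, for every integer $m\ge1$,*
$$\min_{1\le j\le m^4}r(X^j)\le\frac1m\Big(\frac M{2\tau}+4k(\omega+\ell)\sqrt{\tau\delta_0}\Big).$$

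*Proof.* We first bound the entropy uniformly. For $H=H(X)$, we have $\|\widehat H\|_2\le k\omega$, so $k\omega I-\widehat H$ is entrywise nonnegative. In its exponential series, keep only the contribution of a shortest path from $S$ to $T$. This gives
$$(e^{-\tau\widehat H})_{ST}\ge e^{-\tau k\omega}\big(\min\{1,\tau a\}/q\big)^q.$$
Also $\|e^{-\tau\widehat H}\|_2\le e^{\tau k\omega}$ and $\|\psi(X)\|_1\ge1$. Hence $\psi(X^j)_S^2\ge e^{-M}$ for all $S$ and all $j\ge1$. It follows that $K(Y,X^j)\le M$ for all $Y\in\mathcal Q_{++}$ and $j\ge1$.

By (4.1), $\sum_jd(X^j,X^{j+1})^2\le4\tau\delta_0$. Divide the steps $1,\dots,m^4$ into $m^3$ consecutive blocks of length $m$. Some block, starting at an index $p$, contributes at most $4\tau\delta_0/m^3$ to this sum. By the triangle and Cauchy–Schwarz inequalities,
$$d(X^p,X^j)\le\delta:=2\sqrt{\tau\delta_0}/m\qquad(p\le j\le p+m).$$

Let $Y\in\mathcal Q_{++}$ be the lowest eigenspace of $H(X^p)$. For $p\le j<p+m$,
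$$\begin{aligned}\operatorname{tr}\big(H(X^j)(P_{X^{j+1}}-P_Y)\big)
&=r(X^p)+\operatorname{tr}\big(H(X^p)(P_{X^{j+1}}-P_{X^p})\big)\\
&\quad+\operatorname{tr}\big((H(X^j)-H(X^p))(P_{X^{j+1}}-P_Y)\big)\\
&\ge r(X^p)-2\sqrt k\,\omega\delta-2k\ell\delta.\end{aligned}$$
Summing (3.6) over the block yields $2\tau m\big(r(X^p)-2k(\omega+\ell)\delta\big)\le K(Y,X^p)\le M$, which is the assertion. □

### 4.2. Global rates for convex interactions

For the rest of section 4, let $F$ be convex.

**LEMMA 4.4.** *Problem (1.2) has a unique solution $X_*\in\mathcal Q$. It lies in $\mathcal Q_{++}$, and $H_*:=H(X_*)$ has a gap $\gamma:=\lambda_{k+1}(H_*)-\lambda_k(H_*)>0$. With $E_*:=E(X_*)$, all $X,Y\in\mathcal Q$ satisfy*

$$\operatorname{tr}\big(H(X)(P_Y-P_{X_*})\big)+B(Y,X)\ \ge\ 2E(Y)-2E_*\ \ge\ \operatorname{tr}\big(H_*(P_Y-P_{X_*})\big)\ \ge\ \gamma\,d(Y,X_*)^2.\tag{4.2}$$

*Proof.* Let $X_*$ be any solution, which exists by Theorem 4.1. Positivity and $\gamma>0$ follow from Lemma 3.1.

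For the first inequality, subtract (2.1) for the pair $(X_*,X)$ from (2.1) for $(Y,X)$, and use $B(X_*,X)\ge0$. The second follows from (2.1) and $B(Y,X_*)\ge0$. For the third, let $p_i\in[0,1]$ be the diagonal entries of $P_Y$ in an ordered orthonormal eigenbasis of $H_*$. Since $\sum_ip_i=k$,
$$\operatorname{tr}\big(H_*(P_Y-P_{X_*})\big)=\sum_{i>k}(\lambda_i-\lambda_k)p_i+\sum_{i\le k}(\lambda_k-\lambda_i)(1-p_i)\ge\gamma\sum_{i>k}p_i=\gamma\,d(Y,X_*)^2.$$
Thus every solution is the unique global minimizer, which proves uniqueness. □

The next lemma is the central estimate. It shows that the gap *at the solution* controls the decay of the entropy everywhere in $\mathcal Q_{++}$. Let $h(s):=1-e^{-s}$.

**LEMMA 4.5.** *Let $X\in\mathcal Q$, and let $X(t)$ be a curve in $\mathcal Q_{++}$ that satisfies (3.3) with $H=H(X)$ at a given time. Then $K(t):=K(X_*,X(t))$ satisfies, at that time,*

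$$K'(t)\le-\gamma\,h(K(t))+2B(X(t),X).\tag{4.3}$$

*Proof.* Use the notation of Lemma 3.2 with $Y=X_*$. Expectations, variances, and covariances refer to the probability weights $\varphi_S^2$. Let $\mu_*$ be the smallest eigenvalue of $\widehat H_*$, so that $\widehat H_*\varphi=\mu_*\varphi$ and the next eigenvalue is $\mu_*+\gamma$. For any vector $v$, with products taken entrywise,
$$\mathcal E_{X_*}(v)=\langle\varphi v,(\widehat H_*-\mu_*I)\varphi v\rangle\ge\gamma\big(\|\varphi v\|^2-\langle\varphi,\varphi v\rangle^2\big)=\gamma\operatorname{Var}v.$$
In particular, $\operatorname{tr}(H_*(P_{X(t)}-P_{X_*}))=\mathcal E_{X_*}(u)$. Combining (3.4) with (4.2) gives

$$K'\le-2\gamma\big(\operatorname{Var}u+\operatorname{Var}\log u\big)+2B(X(t),X).\tag{4.4}$$

It remains to compare the variances with $K$. We have $\mathbb Eu^2=1$ and $K=-2\,\mathbb E\log u$. Put
$$m=\mathbb Eu\in(0,1],\qquad z=\log m-\mathbb E\log u\ge0.$$
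Convexity of $s\log s$ gives $\operatorname{Cov}(u,\log u)\ge mz$. Since $e^{-K}=m^2e^{-2z}$,
$$\begin{aligned}h(K)&=(1-m^2)+m^2(1-e^{-2z})\le\operatorname{Var}u+2mz\\
&\le\operatorname{Var}u+2\operatorname{Cov}(u,\log u)\le2\big(\operatorname{Var}u+\operatorname{Var}\log u\big).\end{aligned}$$
Inserting this in (4.4) proves (4.3). □

**THEOREM 4.6.** *Let $F$ be convex and $\beta\tau\le1/4$. Put $K_j=K(X_*,X^j)$ and $\kappa=\gamma\tau/(2+\gamma\tau)$. Then, for all $j\ge1$,*

$$E(X^j)-E_*\le\frac{K_0}{4\tau j},\tag{4.5}$$

$$\|\tan\Theta(X^j,X_*)\|_F^2\le e^{K_j}-1\le(1+\kappa)^{-j}\,(e^{K_0}-1).\tag{4.6}$$

*For $X^0=X_V$, one has $K_0\le k^2\log n$.*

*Proof.* Fix $j\ge0$, and use the notation of Lemma 3.3 with $X=X^j$ and $H=H(X^j)$. Put $\Delta=K_j-K_{j+1}$. By Assumption 2.1 and (3.5),
$$B(X(t),X^j)\le\beta D\qquad(0\le t\le\tau).$$
Thus (3.6) and the first inequality in (4.2) give

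$$\Delta\ge4\tau\big(E(X^{j+1})-E_*\big)+(1-2\beta\tau)D\ge4\tau\big(E(X^{j+1})-E_*\big)+\tfrac12D.\tag{4.7}$$

The energies are nonincreasing by (4.1), so summing (4.7) proves (4.5).

Inequality (4.7) also gives $2\beta D\le D/(2\tau)\le\Delta/\tau$. By Lemma 4.5,

$$K'(t)\le-\gamma\,h(K(t))+\Delta/\tau\qquad(0\le t\le\tau).\tag{4.8}$$

In particular, $K_{j+1}\le K(t)+\Delta$. The function $h$ is increasing and $1$-Lipschitz on $[0,\infty)$, so $h(K(t))\ge h(K_{j+1})-\Delta$. Integrating (4.8) over $[0,\tau]$ yields
$$-\Delta\le-\gamma\tau\big(h(K_{j+1})-\Delta\big)+\Delta,$$
that is, $\Delta\ge\kappa\,h(K_{j+1})$. Consequently,
$$e^{K_j}-1\ge e^{K_{j+1}}(1+\Delta)-1\ge(1+\kappa)(e^{K_{j+1}}-1).$$
Together with (3.1), this proves (4.6). The last assertion is (3.2). □

The choice $\tau=1/(4\beta)$ and $X^0=X_V$ gives (1.5). Since $\log(1+\kappa)\ge\kappa/2$, we then have $\|\tan\Theta(X^j,X_*)\|_F^2\le\varepsilon<1$ as soon as
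$$j\ge2\Big(1+\frac{8\beta}\gamma\Big)\Big(k^2\log n+\log\frac1\varepsilon\Big).$$
For $F=0$, iteration (1.4) is linear subspace iteration, whose worst-case factor for the squared tangent is $e^{-2\gamma\tau}$. For small $\gamma\tau$, the exponent in (4.6) is therefore optimal up to a factor tending to $4$.

In continuous time, the constant $\beta$ disappears.

**COROLLARY 4.7.** *Let $F\in C^2$ be convex. If $\dot X=-\operatorname{grad}E(X)$ and $X(0)\in\mathcal Q_{++}$, then*
$$\|\tan\Theta(X(t),X_*)\|_F^2\le e^{-\gamma t}\big(e^{K(X_*,X(0))}-1\big)\qquad(t\ge0).$$

*Proof.* The Plücker vector satisfies (3.3) with $H=H(X(t))$. As long as it is positive, $\dot\psi_S\ge-2k\omega\psi_S$, so it remains positive for all time. Lemma 4.5 with $X=X(t)$ gives $K'\le-\gamma h(K)$, that is, $(e^K-1)'\le-\gamma(e^K-1)$. Now apply (3.1). □

### 4.3. Quadratic convergence

**THEOREM 4.8.** *Let $F\in C^3$ be convex and $\beta\tau\le1/4$. Then $\operatorname{Hess}E(X_*)\succeq\gamma I$. The sequence $\{Y^j\}$ of Algorithm 3.4 satisfies*
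$$\frac\gamma2d(Y^j,X_*)^2\le E(Y^j)-E_*\le\frac1{4\tau}\min\Big\{\frac{K_0}j,\ \frac{e^{K_0}-1}{(1+\kappa)^{j-1}}\Big\}\qquad(j\ge1),$$
*and it converges quadratically to the global minimizer $X_*$.*

*Proof.* The Hessian bound follows by expanding the inequality $E(Y)-E_*\ge\frac\gamma2d(Y,X_*)^2$ of (4.2) at $X_*$. Step 3 gives $E(Y^j)\le E(X^j)$, and (4.7) gives $4\tau(E(X^j)-E_*)\le K_{j-1}\le e^{K_{j-1}}-1$. The displayed bounds now follow from (4.2) and Theorem 4.6. In particular, $\epsilon_j:=d(Y^j,X_*)\to0$.

The remaining local estimate is the usual one for inexact Newton steps, as in [22, Theorem 4.6]. Near $X_*$, the Hessian is uniformly positive definite and the gradient norm is comparable to the distance from $X_*$. Thus, for large $j$, conjugate gradients attain (3.7), with $\|Z^j\|_F=O(\epsilon_j)$ and a residual of size $O(\epsilon_j^2)$. By Taylor's formula, the gradient at $N^j:=\operatorname{orth}(Y^j+Z^j)$ is $O(\epsilon_j^2)$, and hence $d(N^j,X_*)=O(\epsilon_j^2)$. By Step 3,
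$$\frac\gamma2\epsilon_{j+1}^2\le E(Y^{j+1})-E_*\le E(N^j)-E_*=O(\epsilon_j^4).$$
Therefore $\epsilon_{j+1}=O(\epsilon_j^2)$. □

## 5. The Role of Positivity

The preceding theorems do not come from an absence of bad local minimizers. There can be exponentially many.

**PROPOSITION 5.1.** *Let $1\le k<n$, and let $L$ and $F$ be as in (1.3). For all sufficiently large $\alpha$, there is $v\in\mathbb R^n$ such that (1.1) with $A=L+\operatorname{Diag}(v)$ has at least $2^{n-k}$ local minimizers in $\mathcal Q$. Exactly one local minimizer solves (1.2).*

*Proof.* Let $b\in\mathbb R^n$ have its first $k-1$ entries equal to $1$ and its other entries equal to $1/(n-k+1)$. Take $v=-\alpha L^{-1}b$. Up to a constant,
$$E(X)=\frac12\operatorname{tr}(X^TLX)+\frac\alpha4(\rho(X)-b)^TL^{-1}(\rho(X)-b).$$
A subspace has density $b$ exactly when it is spanned by the first $k-1$ coordinate vectors and a vector with entries $\pm(n-k+1)^{-1/2}$ in the remaining coordinates. There are $2^{n-k}$ such subspaces.

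Surround them by disjoint closed balls that do not depend on $\alpha$. The first term of $E$ lies in $[0,2k]$. The second vanishes at the centers and is at least $c\alpha$ on the boundaries, for some $c>0$. If $c\alpha>2k$, every ball contains a local minimizer in its interior. The last assertion follows from Lemma 4.4. □

The same phenomenon occurs in (1.3) itself. For $n=2$, $k=1$, and $X=(\cos t,\sin t)^T$,
$$E=\text{const}-\frac12\sin2t-\frac\alpha{24}\sin^22t.$$
If $\alpha>6$, then $(1,-1)^T/\sqrt2$ is a local minimizer with positive definite Hessian that does not solve (1.2). This includes Example 6.2(a) of [22], where $\alpha=9$.

In the tridiagonal case, all such minimizers become unstable when complex orbitals are allowed. The variation used below is the real-to-complex stability test of quantum chemistry [20].

**PROPOSITION 5.2.** *Let $A$ be irreducible and tridiagonal, and extend $E$ to the complex Grassmann manifold by replacing $X^T$ with $X^*$. Then every local minimizer has a real basis and solves (1.2). If $F$ is convex and satisfies Assumption 2.1, there is exactly one local minimizer.*

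*Proof.* A local minimizer $X$ is invariant under the real irreducible tridiagonal matrix $H(X)$. This matrix has simple eigenvalues, so $X$ is spanned by real eigenvectors. If $X$ does not solve (1.2), there are a unit eigenvector $x_i$ in this basis and a real unit eigenvector $x_l\perp X$ with $\lambda_l<\lambda_i$.

Replace $x_i$ by $\cos t\,x_i+\mathrm i\sin t\,x_l$. The density changes by $\sin^2t\,(x_l^2-x_i^2)=O(t^2)$, with squares taken entrywise. By (2.1), the energy changes by $\frac12(\lambda_l-\lambda_i)t^2+o(t^2)$, a contradiction. The convex case follows from compactness and Lemma 4.4. □

Finally, a structural condition such as Assumption 2.2 is needed even for existence.

**PROPOSITION 5.3.** *In (1.3), replace $L$ by the five-point Dirichlet Laplacian on an $m\times m$ grid with $m\ge3$, and let $k=2$. Then (1.2) has no solution for all sufficiently small $\alpha>0$.*

*Proof.* If $X$ and $Y$ are solutions, adding (2.1) for the pairs $(Y,X)$ and $(X,Y)$ gives $B(Y,X)+B(X,Y)\le0$. Since $F$ is strictly convex, $\rho(X)=\rho(Y)$. The density of a solution therefore has all the symmetries of the square.

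Suppose that solutions exist along a sequence $\alpha\to0$. A limit point minimizes $\operatorname{tr}(X^TLX)$ and has a symmetric density. With $s_p(i)=\sin(\pi pi/(m+1))$, it is spanned by $s_1\otimes s_1$ and a nonzero vector
$$x=c_1\,s_1\otimes s_2+c_2\,s_2\otimes s_1$$
whose entrywise square is symmetric. Reflection in one axis forces $c_1c_2=0$. Exchanging the axes then forces $s_2^2$ to be proportional to $s_1^2$, which is false for $m\ge3$. □

## 6. Examples

In Examples 6.1 and 6.2 we take $X^0=X_V$ and $\tau=1/(4\beta)$.

**Example 6.1** (The model (1.3)). The entries of $L^{-1}$ lie in $(0,(n+1)/4]$, so (2.2) allows $\beta=\alpha k(n+1)/2$. For every $n$, $k$, and $\alpha$, Algorithm 3.4 converges quadratically to the unique solution of (1.2), and
$$E(Y^j)-E_*\le\frac{\alpha k^3(n+1)\log n}{2j}.$$
Global optimality of the limit, the spectral gap, and positive definiteness of the Hessian, which are hypotheses in [22, Assumption 4.2 and Theorem 5.1], are here conclusions.

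**Example 6.2** (Mesh refinement). The Schrödinger–Poisson problem on $(0,1)$ with $n$ interior grid points has
$$A=(n+1)^2L+\operatorname{Diag}(v),\qquad F(\rho)=\frac\alpha{2(n+1)}\rho^TL^{-1}\rho.$$
Here we may take $\beta=\alpha k/2$. Hence the step size does not depend on the mesh, and $E(X^j)-E_*\le\alpha k^3\log n/(2j)$ for every external potential $v$.

**Example 6.3** (Several channels and central-field atoms). Let finitely many pairs $(A_c,k_c)$ satisfy Assumption 2.2, and let $\nu_c\ge1$. Consider
$$E=\frac12\sum_c\nu_c\operatorname{tr}(X_c^TA_cX_c)+\frac12F(\rho),\qquad\rho=\sum_c\nu_c\,\rho(X_c),$$
and apply (1.4) simultaneously in all channels, with $H_c=A_c+\operatorname{Diag}(\nabla F(\rho))$.

Replace $d^2$, $K$, $D$, $\|\tan\Theta\|_F^2$, and all traces by their $\nu_c$-weighted sums. Impose Assumption 2.1 with this $d^2$, and let $\gamma$ be the smallest channel gap. Then Theorem 4.1 and the bounds (4.5) and (4.6) remain valid. All steps in their proofs are additive over the channels, except for the two uses of a nonlinear function of $K$. These are covered by
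$$\sum_c\nu_ch(K_c)\ge h\Big(\sum_c\nu_cK_c\Big),\qquad\sum_c\nu_c(e^{K_c}-1)\le\exp\Big(\sum_c\nu_cK_c\Big)-1.$$
Both inequalities hold because $\nu_c\ge1$, $h$ is concave, $e^s-1$ is convex, and both functions vanish at zero.

A spherical closed-shell atom in the Hartree model, discretized by three-point differences on radii $r_1<\dots<r_n$, has this form. The channels are the angular momenta $l$, with $\nu_l=2(2l+1)$ and a prescribed number $k_l$ of shells. The interaction matrix has entries
$$\frac1{\max\{r_i,r_p\}}=\int_0^\infty\mathbf 1_{s>r_i}\mathbf 1_{s>r_p}\,s^{-2}\,ds,$$
so it is positive semidefinite. Thus, for $\beta\tau\le1/4$ and positive starting subspaces, the iteration converges linearly to the global minimizer for the prescribed configuration. If the concave Dirac exchange term is added, Theorem 4.1 still applies with the same step size.

## 7. Conclusions

For irreducible tridiagonal $A$, the imaginary-time iteration preserves the totally positive part of the Grassmann manifold, and the only stationary points in its closure are solutions of the nonlinear eigenvalue problem. For smooth convex interactions, the relative entropy of squared Plücker coordinates gives global rates at any interaction strength, although exponentially many local minimizers may lie outside this set. Used as a safeguard, the iteration makes a Riemannian Newton algorithm converge quadratically to the global minimizer.

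Our analysis assumes exact arithmetic and exact matrix exponentials, and we have not reported numerical tests. Some minors can be very small, so the effect of rounding on positivity remains to be analyzed. It is also open which structure could replace total positivity for several orbitals on higher-dimensional grids.
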